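# Three kinds of effect measure transport from difference-in-differences studies regardless of outcome scale

Claude

*Autonomous unpublished manuscript*

## Abstract

An effect estimated by difference-in-differences (DID) can be transported to a target population if the unmeasured confounders do not modify it. For mean differences this assumption depends on the outcome scale: if it holds for $\log Y$, it generally fails for $Y$. We determine all effect measures that escape this problem. We allow any continuous comparison of two continuous outcome distributions, with values of any dimension, subject to a local regularity condition. We require that homogeneity across unmeasured strata identify the target effect, and that homogeneity be unaffected by changes of units, powers, and the transformation $\log(1+Y)$. Among measures that can be differenced, as in DID, exactly three kinds qualify: the difference of the distribution functions, their ratio about a fixed pivot, and the quantile–quantile map used in changes-in-changes. If differencing is dropped but the measure still determines the treated distribution, the same list holds to first order, with two additional degenerate cases. No link function, monotonicity, or structural model is assumed. Of the three kinds, only the difference identifies average effects without outcome data in the target, and only the quantile map always yields a valid distribution.

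## 1 Introduction

Difference-in-differences (DID) is used to evaluate policies when adopters and non-adopters differ in ways that were not measured [1]. It recovers the effect among the treated members of the study sample. Decisions usually concern some other population, which raises a problem of transportability [2].

Renson, Matthay and Rudolph [3] showed why this problem is especially hard for DID. Conditioning on treatment generally makes the unmeasured confounders $U$ differ between sample and target, even if they do not differ marginally. Their solution is to assume that $U$ does not modify the effect. They point out that this assumption is tied to the scale of the outcome, and that in their application nothing indicates which scale is right. They also suggest that other effect measures could replace the mean difference. This leaves a basic question. For which effect measures does homogeneity in $U$ both deliver transportability and mean the same thing on every outcome scale?

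Each half of the question has a literature. The first half concerns collapsibility [4, 5]. For contrasts of means or risks, the special role of the identity and log links is classical [6], and collapsibility corresponds to straight contour lines [7]. Colnet et al. [8] relate it to generalization. The second half concerns invariance. Athey and Imbens [9] introduced changes-in-changes, whose assumptions are invariant to increasing transformations. Roth and Sant'Anna [10] proved that parallel trends in means holds on every scale exactly when it holds for distribution functions, and observed that this condition and changes-in-changes are not nested. Further distributional assumptions continue to be proposed [11, 12].

The theorem in [10] is the closest precedent for our work. It starts from one given measure and asks when that measure is invariant. To our knowledge, these literatures do not determine the set of all measures with both properties. The difficulty is that a measure may be infinite-dimensional, and the effect it predicts at one threshold may depend on entire distributions in an arbitrary way.

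This paper gives the complete list. Its members are built from familiar comparisons [9, 10, 13, 14], and the contribution is the proof that there are no others. Section 2 sets out the framework, Section 3 states the results, Sections 4 and 5 describe their use, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

We use the setting of [3]. Let $S=1$ indicate the study sample and $S=0$ the target. Let $A$ be a binary treatment, $W$ measured covariates, $U$ unmeasured confounders, and $Y_t(a)$ potential outcomes at times $t=0,1$. The data are $\{S,A,W,Y_0S,Y_1S\}$. We maintain no interference, consistency and no anticipation. Everything is conditional on $W$, which we suppress.

Outcomes take values in $(0,\infty)$. Their distribution functions belong to the set $\mathcal G$ of continuous, strictly increasing distribution functions on that interval. We write $\|\cdot\|$ for the supremum norm.

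As in [3], potential outcomes are independent of $S$ given $(U,A)$, and values of $U$ that occur in the treated target also occur in the treated sample. Let $F_u$ and $G_u$ be the distributions of $Y_1(0)$ and $Y_1(1)$ given $U=u$ and $A=1$. For finite $U$, the corresponding pairs in the treated sample and the treated target are

$$(F,G)=\sum_u\pi_u(F_u,G_u),\qquad (H,J)=\sum_u\pi'_u(F_u,G_u),\tag{1}$$

with unknown weights $\pi$ and $\pi'$.

An **effect measure** is a continuous map $\mu$ from $\mathcal G\times\mathcal G$ to a Hausdorff space such that $\mu(F,F)$ is the same for all $F$. This common value is the *null* value. We write

$$(F,G)\sim(H,J)\quad\text{if}\quad \mu(F,G)=\mu(H,J).$$

Two measures are *equivalent* if they define the same relation $\sim$, as a ratio and its logarithm do. *$U$-homogeneity* means that $\mu(F_u,G_u)$ does not depend on $u$.

### 2.1 Difference-in-differences in the study sample

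Let $P_{at}$ be the distribution of $Y_t$ given $A=a$ and $S=1$, so that $G=P_{11}$. Parallel trends for the measure $\mu$ states that

$$\mu(P_{10},F)=\mu(P_{00},P_{01}).\tag{2}$$

DID obtains the effect $\mu(F,G)$ by removing this trend from the observed change $\mu(P_{10},G)$. That step requires the two changes to determine the effect.

**Assumption 1** (Differencing). The measure $\mu$ is not constant. If $(F_0,F_1)\sim(H_0,H_1)$ and $(F_0,F_2)\sim(H_0,H_2)$, then $(F_1,F_2)\sim(H_1,H_2)$.

Differences, ratios and odds ratios all have this property. Taking $F_2=F_0$ and $H_2=H_0$ shows that equivalent pairs can be *reversed*. It follows that they can be *chained*: if $(F_0,F_1)\sim(H_0,H_1)$ and $(F_1,F_2)\sim(H_1,H_2)$, then $(F_0,F_2)\sim(H_0,H_2)$.

## 3 Identification of transported treatment effects

### 3.1 Motivating example

In [3], the effect of a smoking ban on air nicotine is transported from public housing in New York City to public housing nationally. Ventilation plays the role of $U$. The ban is assumed to change mean log nicotine equally in well and poorly ventilated buildings. An analyst who used nicotine itself, or its square root, would be making a different assumption. We seek a homogeneity assumption on which all these analysts would agree.

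### 3.2 Naïve approach

We first state the two requirements.

**Assumption 2** (Transportability). For every finite family $(F_u,G_u)$ satisfying $U$-homogeneity, and all strictly positive weights in (1), $\mu(H,J)=\mu(F,G)$.

**Assumption 3** (Scale-freeness). Whether $(F,G)\sim(H,J)$ holds is unchanged when the outcome $Y$ is replaced by $\kappa Y$ or $Y^\kappa$, for any $\kappa>0$, or by $\log(1+Y)$.

Assumption 2 is necessary if $U$-homogeneity is to identify the target effect at all. Replacing $\pi'$ by $\pi$ leaves the data unchanged, so an identified target effect must equal the sample effect. Assumption 3 allows the value of $\mu$ to change with the scale. It asks only that homogeneity be preserved.

The obvious approach is to look for a better numerical summary. Mean differences and mean ratios fail Assumption 3. The odds ratio fails Assumption 2, as is well known [4]. For example, the risk pairs $(0.2,0.5)$ and $(0.5,0.8)$ each have odds ratio $4$, but their equal mixture has odds ratio $3.45$. In fact no finite list of summaries is satisfactory.

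**Proposition 1.** If an effect measure with values in $\mathbb R^d$ satisfies Assumptions 2 and 3, then it assigns the null value to some pair with $F(y)\ne G(y)$ for every $y$.

Such a measure reports no effect for a treatment that moves every quantile in the same direction.

### 3.3 Identification via function-valued effect measures

We therefore allow infinite-dimensional measures, and ask that they behave well when the effect and the population difference are both small. Say that $G$ is *$\varepsilon$-close* to $F$ if $G$ has a density with respect to $F$ and $1-\varepsilon\le dG/dF\le1+\varepsilon$. Let $C_0$ denote the continuous functions that vanish at both ends of the outcome range.

**Assumption 4** (Regularity). For some $\varepsilon\in(0,1)$ there is a map $\Phi(F,G,H)\in\mathcal G$, defined when $G$ and $H$ are $\varepsilon$-close to $F$, such that $(H,\Phi(F,G,H))\sim(F,G)$ and:

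1. $\Phi$ is Lipschitz in $G$ and in $H$ for the supremum norm, with a constant $C$.
2. If $H\circ F^{-1}$ is infinitely differentiable on $[0,1]$, then $G\mapsto\Phi(F,G,H)$ is Hadamard differentiable at $G=F$.

Part 2 means that $\{\Phi(F,F+t_nD_n,H)-\Phi(F,F,H)\}/t_n$ converges uniformly to a linear function of $D$ whenever $t_n\downarrow0$, $D_n\to D\in C_0$ uniformly, and the expression is defined. Thus a small effect can be carried to a similar population, and the result has the stability needed for the delta method [15].

**Theorem 1** (Classification of transportable, scale-free measures). An effect measure satisfies Assumptions 1–4 if and only if it is equivalent to one of the following:

| Measure | Definition | Implied $J$ in the target |
|---|---|---|
| Difference | $\mu_\infty=G-F$ | $H+G-F$ |
| Ratio about a constant $c\in\mathbb R\setminus(0,1)$ | $\mu_c=\dfrac{G-c}{F-c}$ | $H+(G-F)\dfrac{H-c}{F-c}$ |
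| Quantile map | $\mu_Q=F^{-1}\circ G$ | $H\circ F^{-1}\circ G$ |

These measures are functions of the threshold $y$, with the topology of pointwise convergence. The difference corresponds to the condition in [10], and the quantile map to changes-in-changes [9]. The cases $c=0$ and $c=1$ are the risk ratios for the events $Y\le y$ and $Y>y$. The ratio models approach the difference model as $|c|\to\infty$.

Most of this rigidity is due to transportability and scale-freeness. To show this, we replace differencing by a condition that it implies under Assumptions 2 and 3 (Lemma 3).

**Assumption 5** (Completeness). If $(F,G)\sim(F,\widetilde G)$, then $G=\widetilde G$.

**Theorem 2** (First-order classification without differencing). Under Assumptions 2–5, the derivative in Assumption 4 maps $D$ to the function $y\mapsto w(F(y))D(y)$. With $K=H\circ F^{-1}$, the multiplier $w(u)$ is one of

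$$1,\qquad \frac{K(u)-c}{u-c}\ \ (c\notin(0,1)),\qquad K'(u),\qquad K'(0),\qquad K'(1).$$

The same form, with the same $c$, applies to all $F$ and $H$. Each form occurs.

The first three forms are those of Theorem 1. The last two use the density ratio of target to sample in an extreme tail, and differencing excludes them. In every case, a small effect at one threshold is carried to that same threshold with the same sign. Neither property was assumed.

The classification also shows that two desirable features are incompatible. Call $\mu$ *variation independent* if for all $F,G,H\in\mathcal G$ some $J\in\mathcal G$ satisfies $(H,J)\sim(F,G)$ (compare [16]).

**Corollary 1.** Suppose Assumptions 1–4 hold, and fix a continuous, strictly increasing function $\varphi$.

(a) Equation (2) and $U$-homogeneity identify $\mathbb E[\varphi(Y_1(1))-\varphi(Y_1(0))\mid A=1,S=0]$ without target outcomes, whenever the means exist, if and only if $\mu$ is equivalent to $\mu_\infty$.

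(b) The measure $\mu$ is variation independent if and only if it is equivalent to $\mu_Q$.

## 4 Estimators

Let $\Phi_\infty$, $\Phi_c$ and $\Phi_Q$ denote the formulas in the last column of Theorem 1. Within the sample, (2) gives $F=\Phi(P_{00},P_{01},P_{10})$. Under $U$-homogeneity of the difference, the target effect is $J-H=G-F$. For the other measures, one post-policy cross-section of outcomes in the treated target supplies $J$, and reversal gives $H=\Phi(G,F,J)$. Substituting empirical distribution functions gives plug-in estimators of the kind studied in [9].

Theorem 1 also makes an exhaustive sensitivity analysis over these measures possible. We have

$$\frac{H-c}{F-c}=1+\frac{H-F}{F-c},\qquad -\frac1{1-F}\le\frac1{F-c}\le\frac1F .$$

For given $(F,G,H)$, every $\Phi_c$, including $\Phi_\infty$, therefore lies between $\Phi_0$ and $\Phi_1$ at each threshold. The three calculations $\Phi_0$, $\Phi_1$ and $\Phi_Q$ bracket the predictions of all measures satisfying Assumptions 1–4.

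## 5 Example analysis

For a hypothetical illustration, index nicotine levels by their rank $u=F(y)$. Suppose a ban gives $G=u+0.4u(1-u)$ in the sample, and the target is more polluted, with $H=u(1+u)/2$. The table shows $J-H$, the gain in the proportion of the target below each threshold.

| Measure | $u=0.25$ | $u=0.50$ | $u=0.75$ |
|---|---|---|---|
| Ratio, $c=0$ | 0.047 | 0.075 | 0.066 |
| Difference | 0.075 | 0.100 | 0.075 |
| Ratio, $c=1$ | 0.084 | 0.125 | 0.103 |
| Quantile map | 0.059 | 0.105 | 0.097 |

No entry changes if nicotine is transformed. The rows differ because they make different substantive assumptions about how the ban acts.

## 6 Discussion

The scale dependence noted in [3] can be removed, and under Assumptions 1–4 there are exactly three ways to remove it. Without target outcomes, average effects require homogeneity of the whole difference $G-F$. Collecting one cross-section of target outcomes makes the ratios and the quantile map available as well.

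Our results concern a single continuous outcome with common support, and measures that depend on the two marginal distributions. Continuity and regularity are real restrictions. For instance, they exclude the density ratio $dG/dF$, which can be carried only to baselines satisfying $\int(dG/dF)\,dH=1$. Finally, the classification says which homogeneity assumptions are available. Whether one of them is true remains a subject-matter question.

## Appendix A. Consequences of the assumptions

Assumptions 2 and 3 hold throughout this appendix. We use the fact that weak convergence to a continuous distribution function is uniform.

**Lemma 1.** The relation $\sim$ is closed and its classes are convex. It is preserved when all four distributions are composed with any increasing bijection $g$ of $(0,\infty)$.

*Proof.* Closedness follows from continuity of $\mu$. For convexity, apply Assumption 2 to two equivalent pairs and let $\pi'\to(1,0)$.

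The increasing bijections that preserve $\sim$ in both directions form a group $\Gamma$. If $g_k\in\Gamma$ converges pointwise to an increasing bijection $g$, then $F\circ g_k^{\pm1}\to F\circ g^{\pm1}$ uniformly for every $F$, so $g\in\Gamma$. By Assumption 3, $\Gamma$ contains

$$g_k(y)=\{(1+y^k)^\kappa-1\}^{1/k}.$$

This converges to $y$ for $y\le1$ and to $y^\kappa$ for $y\ge1$. In the coordinate $\log y$, the group thus contains all increasing affine maps and all increasing piecewise linear maps with one break. These generate the increasing piecewise linear bijections with finitely many breaks, which are dense. ∎

From now on we identify the outcome range with $(0,1)$. Then $\mathcal G$ is the group of increasing homeomorphisms of $[0,1]$, and $\mathrm{id}$ is the uniform distribution.

**Lemma 2.** Suppose $\mu(F,G)$ is null, and let $p=F(y_0)$ and $q=G(y_0)$ for some $y_0\in(0,1)$. Let $M_0,M_1\in\mathcal G$ satisfy $M_1>M_0$ on $(0,1)$, and put $M_s=(1-s)M_0+sM_1$. Then $\mu(M_p,M_q)$ is null.

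*Proof.* For $k=1,\dots,n$, let $a_k<b_k$ be the $k/(n+1)$ quantiles of $M_1$ and $M_0$. For small $\delta$, choose $g_k\in\mathcal G$ mapping the points $a_k-\delta,\ a_k,\ b_k,\ b_k+\delta$ to $\delta,\ y_0-\delta,\ y_0+\delta,\ 1-\delta$.

As $\delta\to0$, $F\circ g_k$ converges weakly to the law with mass $p$ at $a_k$ and $1-p$ at $b_k$. The same holds for $G\circ g_k$ with $q$ in place of $p$. By Lemma 1, the pair $n^{-1}\sum_k(F\circ g_k,G\circ g_k)$ has null effect. It converges to $(M_p,M_q)$ when $n\to\infty$ and $\delta\to0$ fast enough. ∎

*Proof of Proposition 1.* Take linearly independent smooth $D_0,\dots,D_d\in C_0$, small enough that $G_\theta=\mathrm{id}+\sum_i\theta_iD_i\in\mathcal G$ for all unit vectors $\theta$. The Borsuk–Ulam theorem says that a continuous map from the $d$-sphere to $\mathbb R^d$ agrees at some antipodal pair. Hence $(\mathrm{id},G_\theta)\sim(\mathrm{id},G_{-\theta})$ for some $\theta$. The midpoint of these pairs is $(\mathrm{id},\mathrm{id})$, so both have null effect. Apply Lemma 2 at a point where $G_\theta\ne\mathrm{id}$. ∎

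**Lemma 3.** Assumption 1 implies Assumption 5.

*Proof.* Write $F\approx G$ if $\mu(F,G)$ is null. By Assumption 1 this is an equivalence relation, and it is closed. Suppose it relates two distinct distributions, so that Lemma 2 applies with $p\ne q$.

Take any $M_1>M_0$. Applying the lemma to subsegments gives

$$M_{a+p(b-a)}\approx M_{a+q(b-a)}\qquad(0\le a<b\le1).$$

So each $M_s$ with $0<s<1$ is related to all nearby points of the segment. Connectedness and closedness give $M_0\approx M_1$. Any two $F,G\in\mathcal G$ lie strictly below $\sqrt{\max(F,G)}$, so $F\approx G$. Then $\mu$ is constant, a contradiction.

Thus $\approx$ is equality. If $(F,G)\sim(F,\widetilde G)$, differencing against $(F,G)\sim(F,G)$ gives $(G,G)\sim(G,\widetilde G)$, and hence $G=\widetilde G$. ∎

## Appendix B. Proof of Theorem 2

We show that infinitesimal effects form a linear space of operators that does not depend on the baseline. We then show that these operators are local, and classify them.

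Let $\mathcal D\subset\mathcal G$ be the smooth diffeomorphisms of $[0,1]$. Let $V$ be the Lipschitz functions $E$ on $[0,1]$ with $E(0)=0$, and let $V_\infty$ be its smooth members. For $F\in\mathcal D$, put $|E|_F=\operatorname{ess\,sup}|E'/F'|$.

### B.1 The space of infinitesimal effects

Fix $F\in\mathcal D$ and $G$ that is $\varepsilon$-close to $F$. By completeness, $\Phi(F,G,H)$ is the only $J$ with $(H,J)\sim(F,G)$. In particular, $\Phi(F,G,F)=G$ and $\Phi(F,F,H)=H$.

By convexity of the classes, $\Phi(F,G,\cdot)$ is affine on the ball $|H-F|_F\le\varepsilon$ in the hyperplane $\{E\in V:E(1)=1\}$. It therefore extends uniquely to a linear operator $L_{F,G}$ on $V$.

If $E(1)=0$ and $|E|_F\le1$, then both functions $G\pm\varepsilon L_{F,G}E$ are increasing. Since $dG\le2\,dF$, this gives

$$|L_{F,G}E|_F\le(2/\varepsilon)|E|_F\qquad\text{when }E(1)=0.\tag{B.1}$$

Write a general $E$ as $E(1)F$ plus a multiple of the difference of two members of the ball. The Lipschitz condition in $G$ then gives a constant $C_1$ with

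$$\|L_{F,G}E-E\|\le C_1\|G-F\|\,|E|_F.\tag{B.2}$$

For $D\in C_0$ and $E\in V_\infty$, define

$$B_{F,D}E=\lim_n\,(L_{F,F+t_nD_n}E-E)/t_n\in C_0,$$

with $t_n$ and $D_n$ as in Assumption 4. Such sequences exist for every $D$, and the limit exists because smooth members of the ball span $V_\infty$. It is bilinear in $(D,E)$. Moreover, $B_{F,D}F=D$ and $\|B_{F,D}E\|\le C_1\|D\|\,|E|_F$.

**Lemma 4.** The linear space $\mathfrak g=\{B_{F,D}:D\in C_0\}$ does not depend on $F\in\mathcal D$. It has the following properties.

(a) For each $F\in\mathcal D$, the map $B\mapsto BF$ is a bijection from $\mathfrak g$ to $C_0$, and
$$\|BE\|\le C_1\|BF\|\,|E|_F.\tag{B.3}$$

(b) It is invariant under the action $(g\cdot B)E=\{B(E\circ g)\}\circ g^{-1}$ of $g\in\mathcal D$.

(c) If $B_n\in\mathfrak g$ and $B_nE\to BE$ uniformly for every $E\in V_\infty$, then $B\in\mathfrak g$.

*Proof.* Let $H\in\mathcal D$ satisfy $|H-F|_F\le\varepsilon^2/10$. Let $D\in C_0$ be smooth, and put $J_t=L_{F,F+tD}H$. By (B.1),

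$$|J_t-H|_F\le t|D|_F+(2/\varepsilon+1)|H-F|_F\le t|D|_F+3\varepsilon/10.$$

So $J_t$ is $\varepsilon$-close to $H$ for small $t$. Since $(H,J_t)\sim(F,F+tD)$, completeness makes $L_{H,J_t}$ and $L_{F,F+tD}$ agree near $H$ in the hyperplane, and hence on $V$. As $(J_t-H)/t\to B_{F,D}H$, differentiating gives

$$B_{F,D}=B_{H,\,B_{F,D}H}.$$

This extends by continuity to all $D\in C_0$. Thus the space at $F$ is contained in the space at $H$. Moving in small steps along a segment, in both directions, shows that the spaces at any two members of $\mathcal D$ coincide.

Part (a) now restates the properties of $B_{F,D}$. For (b), Lemma 1 and completeness give $L_{F\circ g,G\circ g}(E\circ g)=(L_{F,G}E)\circ g$, so $g\cdot B_{F\circ g,D\circ g}=B_{F,D}$. For (c), inequality (B.3) shows that $B=B_{F,BF}$. ∎

By (c), $\mathfrak g$ contains averages of $g_s\cdot B$ over smooth families $g_s$. It also contains their derivatives in $s$ when these exist uniformly.

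### B.2 Infinitesimal effects are local

**Lemma 5.** If $B\in\mathfrak g$ and $E\in C_c^\infty(0,1)$ vanishes near $y$, then $BE(y)=0$.

*Proof.* Let $I_1$ and $I_2$ be open intervals whose closures are disjoint and lie in $(0,1)$.

*Smoothing.* Choose smooth vector fields with disjoint compact supports in $(0,1)$, the $i$th equal to $1$ near $\overline{I_i}$. Let $\gamma^i_s$ be their flows. For a smooth probability density $\rho$ supported close to $0$, set

$$\overline B=\iint\{(\gamma^1_s\circ\gamma^2_t)\cdot B\}\,\rho(s)\rho(t)\,ds\,dt\in\mathfrak g.$$

For $E\in C_c^\infty(I_1)$ and $y\in I_2$,

$$\overline BE(y)=\int k(x,y)E(x)\,dx,\qquad k(x,y)=\int \{B\rho(x-\cdot)\}(z)\,\rho(y-z)\,dz.$$

The kernel $k$ is smooth. The same formula holds with $I_1$ and $I_2$ exchanged.

*Isolating the interaction of the two intervals.* Let $v_i\in C_c^\infty(I_i)$ have flow $g^i_s$, and write $\Delta_if=f\circ g^i_{-s}-f$. Because the supports are disjoint, the operator

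$$(g^1_s\circ g^2_s)\cdot\overline B-g^1_s\cdot\overline B-g^2_s\cdot\overline B+\overline B$$

maps $E$ to $\Delta_2\overline B(E\circ g^1_s-E)+\Delta_1\overline B(E\circ g^2_s-E)$. Divide by $-s^2$ and let $s\to0$. This gives an element $N\in\mathfrak g$ with

$$NE(y)=v_2(y)\int\partial_yk(x,y)v_1(x)E'(x)\,dx+v_1(y)\int\partial_yk(x,y)v_2(x)E'(x)\,dx.$$

*Oscillation.* Take $v_i(x)=\chi_i(x)\cos nx$ with $\chi_i\in C_c^\infty(I_i)$, and call the resulting operator $N_n$. Integration by parts gives $\|N_n\mathrm{id}\|\to0$. For $E_n(x)=n^{-1}\sin nx$, inequality (B.3) then gives $\|N_nE_n\|\to0$. But for $y\in I_2$,

$$N_nE_n(y)=\chi_2(y)\cos(ny)\Big\{\tfrac12\int\partial_yk(x,y)\chi_1(x)\,dx+o(1)\Big\}.$$

Since $\cos ny$ does not tend to zero and the $\chi_i$ are arbitrary, $\partial_yk=0$ on $I_1\times I_2$.

Let $\rho$ concentrate at $0$. It follows that $BE$ is constant on $I_2$ for every $E\in C_c^\infty(I_1)$. As $I_2$ is arbitrary and $BE\in C_0$, the function $BE$ vanishes outside $\overline{I_1}$. To finish, split the function in the statement into its parts to the left and right of $y$. ∎

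The next step is an elementary case of Peetre's principle that local operators are differential operators [17]. By (B.3) and the Riesz representation theorem, $BE(y)=\int E'\,dm_y$ for a finite signed measure $m_y$ on $[0,1]$. Lemma 5 says that $m_y$ has zero distributional derivative on $(0,y)$ and on $(y,1)$. It is therefore a multiple of Lebesgue measure on each interval, with possible atoms at $0$, $y$ and $1$. Hence, for $0<y<1$,

$$BE(y)=a(y)E'(y)+b_1(y)E(y)+b_2(y)E(1)+b_3(y)E'(0)+b_4(y)E'(1).$$

The coefficients are unique and continuous. To see this near a given point, test first on functions that vanish there, and then on functions that are locally constant or linear there. We write $B=(a,b)$ with $b=(b_1,\dots,b_4)$.

### B.3 Classification

If $g\in\mathcal D$ is the identity near both endpoints, then

$$g\cdot(a,b)=\big((ag')\circ g^{-1},\ b\circ g^{-1}\big).$$

Averaging over local translations, as above, therefore mollifies the coefficients on any chosen compact subinterval. Suppose they are smooth on an open interval $I$, and let $v\in C_c^\infty(I)$. Differentiating along the flow of $-v$ shows that $\mathfrak g$ contains

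$$X_v(a,b)=(va'-v'a,\ vb').$$

*Case 1: some member of $\mathfrak g$ has $a\not\equiv0$.* After mollifying, we may suppose that its coefficients are smooth on some $I$ and that $a$ has no zeros there. We have

$$X_uX_v(a,b)=\big(uva''-u'va'+(u'v'-uv'')a,\ \ uvb''+uv'b'\big).$$

For $\chi\in C_c^\infty(I)$, consider the following localized form of the $\mathfrak{sl}_2$ Casimir operator:

$$X_{\chi y^2}X_\chi-2X_{\chi y}X_{\chi y}+X_\chi X_{\chi y^2}.$$

In this combination the products $uv$, $u'v$ and $uv'$ each sum to zero. The products $u'v'$ sum to $-2\chi^2$, and the products $uv''$ sum to $2\chi^2$. So $(-4\chi^2a,0)\in\mathfrak g$.

By polarization, $(\chi_1\chi_2a,0)\in\mathfrak g$, and hence $(f,0)\in\mathfrak g$ for all $f\in C_c^\infty(I)$. A diffeomorphism can move any compact subset of $(0,1)$ into $I$, so this holds for all $f\in C_c^\infty(0,1)$.

*Case 2: all members have $a\equiv0$.* Since $\mathfrak g$ is infinite-dimensional, some member has nonconstant $b$. After mollifying, $b$ is smooth near a point $y_0$ at which $e=b'(y_0)\ne0$. Given $f\in C_c^\infty(0,1)$, choose $g_n\in\mathcal D$, equal to the identity near the endpoints, such that $g_n^{-1}(\operatorname{supp}f)$ shrinks to $y_0$. Then

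$$g_n\cdot X_{f\circ g_n}(0,b)=\big(0,\ f\,(b'\circ g_n^{-1})\big)\longrightarrow(0,fe),$$

so $(0,fe)\in\mathfrak g$.

If $e_3\ne0$, take $g\in\mathcal D$ with $g'(0)=2$ that is the identity near $\operatorname{supp}f$ and near $1$. Then $g\cdot(0,fe)-(0,fe)$ is the operator $E\mapsto e_3fE'(0)$. The case $e_4\ne0$ is symmetric. Otherwise $e=(e_1,e_2,0,0)$.

In both cases, then, $\mathfrak g$ contains $E\mapsto f\,\ell E$ for every $f\in C_c^\infty(0,1)$, where $\ell E(y)$ is one fixed expression among

$$E(1),\qquad E(y)-cE(1),\qquad E'(y),\qquad E'(0),\qquad E'(1).$$

Here $c\notin(0,1)$. Otherwise, take $E$ with $E(c)\ne cE(1)$, and let $f$ be a bump of height one shrinking to $c$. Then $\|f\,\ell\,\mathrm{id}\|\to0$ while $\|f\,\ell E\|$ does not, contradicting (B.3).

Thus $\ell F$ has no zeros in $(0,1)$ for $F\in\mathcal D$. Taking $f=D/\ell F$ and using Lemma 4(a) gives

$$B_{F,D}H=D\,\frac{\ell H}{\ell F}\qquad(F,H\in\mathcal D).\tag{B.4}$$

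This holds first for $D\in C_c^\infty(0,1)$. It extends to all $D\in C_0$ because the ratio is bounded. Lemma 1 reduces a general $F\in\mathcal G$ to $F=\mathrm{id}$ and $H=K$, which gives the stated forms.

### B.4 Every form occurs

The first three forms arise from the measures checked in Appendix C.1. For the fourth, put $\tau=F^{-1}(\|G-F\|)$ and $\beta=(G-F)/\|G-F\|$. Define $\mu(F,G)=\tau\beta\in C_0$, with $\mu(F,F)=0$. This map is continuous.

The class of a non-null value is given by the linear equation $J=H+H(\tau)\beta$. Composition with $g$ replaces $(\tau,\beta)$ by $(g^{-1}(\tau),\beta\circ g)$. So Assumptions 2, 3 and 5 hold. With $\varepsilon=1/10$,

$$\Phi(\mathrm{id},\mathrm{id}+D,H)=H+D\,H(\|D\|)/\|D\|$$

belongs to $\mathcal G$. It is Lipschitz in $D$ with constant at most $6$, and in $H$ with constant $2$. Its derivative at $D=0$ is $D\mapsto H'(0)D$. Reflecting the outcome range gives the fifth form. ∎

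## Appendix C. Proof of Theorem 1

### C.1 The listed measures satisfy the assumptions

Each listed measure is continuous. The value $\mu(F_1,F_2)$ is obtained from $\mu(F_0,F_1)$ and $\mu(F_0,F_2)$ by subtraction, division, or composition with an inverse. This gives Assumption 1.

Each class consists of the pairs $(H,J)$ that solve one affine equation:

$$J-H=D,\qquad J-c=r(H-c),\qquad\text{or}\qquad J=H\circ R,\tag{C.1}$$

for a fixed function $D$, $r$ or $R$. Such an equation is preserved by mixing and keeps its form under a change of outcome scale. This gives Assumptions 2 and 3.

For Assumption 4 it suffices to take $F=\mathrm{id}$ and $\varepsilon=1/10$. The required properties are immediate for $H+G-\mathrm{id}$ and $H\circ G$. For the ratio, put $p=(G-c)/(y-c)$ and $q=(H-c)/(y-c)$. Since $|G(y)-y|\le\varepsilon\min(y,1-y)$, and likewise for $H$, both lie in $[1-\varepsilon,1+\varepsilon]$. The function $J$ satisfies $J-c=q(G-c)=p(H-c)$, so it is affine and Lipschitz in each of $G$ and $H$. It has the correct endpoint values, and

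$$J'=pH'+qG'-pq\ge2(1-\varepsilon)^2-(1+\varepsilon)^2>0.\tag{C.2}$$

### C.2 Local uniqueness

Now let $\mu$ satisfy Assumptions 1–4. It is complete by Lemma 3, so (B.4) holds for some $\ell$.

Let $H\in\mathcal D$ and $D\in C_c^\infty(0,1)$ satisfy $\|H'-1\|\le\eta$ and $\|D'\|\le\eta$. Here $\eta$ is a small constant depending only on $\varepsilon$. For $s\in[0,1]$, set

$$G_s=\mathrm{id}+sD,\qquad J_s=\begin{cases}H\circ G_s&\text{if }\ell E(y)=E'(y),\\ H+sD\,\ell H/\ell\,\mathrm{id}&\text{otherwise.}\end{cases}$$

These functions lie in $\mathcal D$ and have derivatives $1+O(\eta)$, using the formula for $J'$ in (C.2) in the ratio case. In every case, direct substitution gives

$$\partial_sJ_s=D\,\ell J_s/\ell G_s=B_{G_s,D}J_s.\tag{C.3}$$

Put $Z_s=\Phi(G_s,G_1,J_s)$. For $s<s+\delta\le1$, put $\widetilde J=\Phi(G_s,G_{s+\delta},J_s)$. By (B.1), $\widetilde J$ is $\varepsilon$-close to $G_{s+\delta}$ when $\eta$ is small. Chaining and completeness give $Z_s=\Phi(G_{s+\delta},G_1,\widetilde J)$. Hence

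$$\|Z_{s+\delta}-Z_s\|\le C\|J_{s+\delta}-\widetilde J\|.$$

The right side is $O(\delta)$ uniformly in $s$, by the Lipschitz condition. It is $o(\delta)$ for each $s$, by (C.3). So $Z_s$ is Lipschitz with zero right derivative, and is constant. The equality $Z_0=Z_1$ reads

$$\Phi(\mathrm{id},\mathrm{id}+D,H)=J_1.$$

If $\ell E=E'(0)$, then $J_1=H+H'(0)D$. This is not continuous in $H$ for the supremum norm, contradicting Assumption 4. The case $\ell E=E'(1)$ is excluded in the same way.

So $\ell$ corresponds to a listed measure $\mu^*$, with relation $\sim^*$, and $J_1$ is the distribution that $\mu^*$ implies. Any $G$ and $H$ that are $\eta/2$-close to $\mathrm{id}$ are uniform limits of those just considered: compress $G-\mathrm{id}$ and $H-\mathrm{id}$ slightly away from the endpoints and mollify. Continuity, Lemma 1 and completeness now give

$$(F,G)\sim(H,J)\iff(F,G)\sim^*(H,J)\quad\text{whenever }G,H\text{ are }\eta/2\text{-close to }F.\tag{C.4}$$

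### C.3 The relation $\sim^*$ implies $\sim$

Let $(F,G)\sim^*(H,J)$. Suppose there is a family $F_{s,t}\in\mathcal G$, indexed by $[0,1]^2$, with three properties:

- Its corners are $F_{0,0}=F$, $F_{1,0}=G$, $F_{0,1}=H$ and $F_{1,1}=J$.
- The value $\mu^*(F_{s,t},F_{s',t})$ does not depend on $t$.
- Its densities are bounded away from zero and are continuous in $(s,t)$ as elements of $L^\infty$.

Then (C.4) applies to every cell of a fine grid. Transitivity in $t$ and chaining in $s$ give $(F,G)\sim(H,J)$. Since $\sim$ is closed, it suffices to construct such families for a dense set of quadruples.

For $\mu_Q$, approximate $F$, $H$ and $R=F^{-1}\circ G$ by members of $\mathcal D$, and take

$$F_{s,t}=\{(1-t)F+tH\}\circ\{(1-s)\,\mathrm{id}+sR\}.$$

For the other measures, put $\lambda(p)=p$ or $\lambda(p)=\log|p-c|$. This function is strictly monotone on $(0,1)$, and the relation $\sim^*$ reads

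$$\lambda(G)-\lambda(F)=\lambda(J)-\lambda(H).\tag{C.5}$$

Fix a small $\delta$. Choose $\delta'<\delta$ so that all four distributions exceed $\delta'$ at $\delta$ and are below $1-\delta'$ at $1-\delta$. Modify each of the four functions in (C.5) as follows. On $[\delta,1-\delta]$, interpolate linearly on a common fine grid. Outside $(\delta',1-\delta')$, use $\lambda(y)$. On the two remaining intervals, interpolate linearly.

This preserves strict monotonicity and (C.5). It approximates the four distributions uniformly as $\delta$ and the mesh tend to zero. Define $\lambda(F_{s,t})$ by bilinear interpolation of the four modified functions. The coefficient of $st$ vanishes by (C.5), so the family has all three properties.

### C.4 The relation $\sim$ implies $\sim^*$

Let $(F,G)\sim(H,J)$. For $\mu_Q$, Section C.3 gives $(F,G)\sim(H,H\circ F^{-1}\circ G)$, and completeness finishes the proof.

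For the other measures, the implied function need not be a distribution function, so we pass through an intermediate distribution. By convexity, all pairs $(1-\theta)(F,G)+\theta(H,J)$ with $0\le\theta\le1$ are equivalent. Denote those at $\theta=1/2$ and $\theta=3/5$ by $(F_1,G_1)$ and $(F_2,G_2)$. Then $F_2$ is $1/5$-close to $F_1$, so

$$d\lambda(F_2)/d\lambda(F_1)\in[2/3,\,3/2].$$

The same holds for $G_2$ and $G_1$. Define

$$\begin{aligned}\lambda(M)&=\tfrac12\{\lambda(F_1)+\lambda(G_1)\},\\ \lambda(M_F)&=\lambda(M)+\lambda(F_2)-\lambda(F_1),\\ \lambda(M_G)&=\lambda(M)+\lambda(G_2)-\lambda(G_1).\end{aligned}$$

By the preceding bound, all three right sides are strictly monotone in the same direction as $\lambda$. The added differences are bounded, and they vanish at any endpoint where $\lambda$ is finite. So $M,M_F,M_G\in\mathcal G$.

Section C.3 gives $(F_1,M)\sim(F_2,M_F)$ and $(G_1,M)\sim(G_2,M_G)$. Differencing the first relation against $(F_1,G_1)\sim(F_2,G_2)$ gives $(G_1,M)\sim(G_2,M_F)$. By completeness, $M_F=M_G$, which means that $(F_1,G_1)\sim^*(F_2,G_2)$.

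One of the affine equations (C.1) therefore holds at two values of $\theta$, and hence at all values. Taking $\theta=0$ and $\theta=1$ gives $(F,G)\sim^*(H,J)$. ∎

## Appendix D. Proof of Corollary 1

(a) For $\mu_\infty$, equation (2) identifies $F$. Also $J-H=G-F$, since (C.1) is preserved by arbitrary mixtures. So the target effect is $\int\varphi\,d(G-F)$.

For any other listed measure, choose a distribution under which $\varphi$ is integrable and work on its rank scale. Take one stratum $(F_1,G_1)=(\mathrm{id},\mathrm{id}+D)$, where $D\ge0$ is nonzero, smooth, supported in $(0,1/2)$, and has small derivative. Take a second stratum with $F_2$ close to $\mathrm{id}$ in density, $F_2(u)=(1+\eta)u$ on $[0,1/2]$ for a small $\eta>0$, and $G_2=\Phi(F_1,G_1,F_2)$.

Then $(G_2-F_2)-D$ equals $\eta D$ for $\mu_Q$, and $\eta uD/(u-c)$ for $\mu_c$. This is nonzero and of one sign, so the two strata have different effects on the mean of $\varphi(Y)$. Setting $Y_0=Y_1(0)$ for everyone makes (2) hold. Varying $\pi'$ now changes the target effect without changing the data.

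(b) The function $H\circ F^{-1}\circ G$ always belongs to $\mathcal G$. For $\mu_\infty$, or $\mu_c$ with $c\ne1$, take $G(y)>F(y)$ and $H(y)$ near $1$. The implied $J(y)$ then exceeds $1$. For $c=1$, take $G(y)<F(y)$ and $H(y)$ near $0$. The implied $J(y)$ is then negative. ∎
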